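\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Round-Optimal Federated Private Covariance Estimation\\ via a Centered Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private (DP) low-rank estimation of a $p\times p$ covariance matrix when the server sees only noisy sums of client messages of size linear in $p$. The error bound of Koskela, Kulkarni and Raninen for this problem needs an eigengap and at least $\log p$ rounds, and its privacy term exceeds the optimal one by a factor of at least $k\lambda_1/(\lambda_k-\lambda_{k+1})$. We introduce a power method that normalizes its iterates by a centered Gram matrix. With block size $\ell=O(k+\log(np))$, $T$ power rounds and one projection round, its spectral error on $n$ records of norm at most one, under $\mu$-Gaussian DP, is
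\[
O\Big(\big(\tfrac1\ell\textstyle\sum_{i>k}\lambda_i^{2T}\big)^{1/(2T)}+\sqrt p/\mu\Big).
\]
This holds for every spectrum and every $T\ge1$. In the worst case, the second term is necessary even with unlimited communication, and the first is necessary for linear protocols even without privacy. For constant $T$, every noisy power method with orthonormal queries and worst-case noise calibration is worse by a factor polynomial in $p/\ell$. We also obtain a gap-free guarantee for preconditioned DP gradient descent.
\end{abstract}

\section{Introduction}

Low-rank approximations of the covariance $K=XX^\top$ underlie principal component analysis (PCA) and make inexpensive preconditioners for linear models. When the records are spread over many clients and must be protected by differential privacy (DP), three costs compete: the error, the size of the messages, and the number of communication rounds.

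Suppose the records have norm at most $C$ and the target is $\mu$-Gaussian DP. The Analyze Gauss mechanism \citep{dwork} has spectral error of order
\[
\nu:=C^2\sqrt p/\mu,
\]
but its messages have size $p^2$. \citet{kkr} reduce this to $pk$ per round with a noisy power method followed by a noisy projection. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $K$. For a constant failure probability, their main bound (Theorem~6 there) on the spectral error is
\begin{equation}\label{eq:kkr}
\sqrt2\,\lambda_{k+1}+O\Big(\min\Big\{\lambda_1,\ \frac{k\,\lambda_1\sqrt{T\log T}}{\lambda_k-\lambda_{k+1}}\,\nu\Big\}+\frac{C^2\sqrt k}{\mu}\Big),
\quad\text{if } T\gtrsim\frac{\lambda_k\log p}{\lambda_k-\lambda_{k+1}} .
\end{equation}
Their experiments use $T=2$ or $T=3$ power rounds, which this bound does not cover. We show that the privacy term can be brought down to $O(\nu)$ for every $T$, and that for small $T$ this requires a different algorithm.

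\para{Related Work on noisy power methods.}
The bound \eqref{eq:kkr} rests on the analysis of \citet{hp}, applied to the federated method of \citet{nicolas}. The closest gap-free bound is that of \citet{balcan}. It gives projection error $(1+\gamma)\lambda_{k+1}$ after $\Theta(\gamma^{-1}\log(p/\gamma))$ rounds, provided the noise has norm $O(\gamma^2\lambda_{k+1})$. Here that condition reads $\sqrt T\nu\lesssim\gamma^2\lambda_{k+1}$. Without noise, bounds in terms of $\sum_{i>k}\lambda_i^{2T}$ go back to \citet{hmt}, and we use their splitting of the starting matrix into a head and a tail.

\para{Related Work on reducing the sensitivity.}
Gaussian sketches were used for private low-rank approximation by \citet{hr} and \citet{upadhyay}. \citet{nguyen} and \citet{le} calibrate the noise to the projections of the records on the current iterate. In particular, \citet{le} multiply the iterate on the right by a small matrix, clip the projections, and prove that the clipping is inactive. Our update has the same form. Their guarantee concerns principal angles and improves with low coherence, but it requires an eigengap and starts from Analyze Gauss, which would cost $p^2$ communication. Other recent work assumes i.i.d.\ data, and either a gap \citep{dungler} or $k=1$ \citep{gu}. Our normalizer is related to the trace correction that \citet{sw} apply to a single non-private sketch. We carry such a correction through adaptive noisy rounds and use it to control the sensitivity.

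\para{Related Work on lower bounds.}
Planting a spike in a Gaussian matrix and bounding the progress made in each round is the approach of \citet{sar} and \citet{kw}; see \citet{pw} for a mutual information version in sparse recovery. For $b$ linear measurements per round, \citet{kw} show that a 2-approximate spectral low-rank approximation needs $\Omega(\log(p^2/b)/\log\log p)$ rounds at constant failure probability, and $\Omega(\log(p^2/b))$ rounds at inverse polynomial failure probability.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{Optimal privacy error in any number of rounds.} The centered power method has the error bound of the noiseless power method plus $O(\nu)$ (Theorem~\ref{thm:main}). The privacy term contains no gap, condition number, rank, number of rounds or logarithm. Every message is a sum plus Gaussian noise, so secure aggregation applies throughout.

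\item \textbf{Matching lower bounds.} Both terms are necessary in the worst case, the first among linear protocols (Theorem~\ref{thm:lower}). This also removes the factor $\log\log p$ from the bound of \citet{kw}. We further show that the usual noisy power method has error $\Omega((p/\ell)^{1/(2T)}\nu)$ on rank-one data, so no sharper analysis of it can give our bound.

\item \textbf{Gap-free preconditioning.} For ridge regression with parameter $\lambda$, the estimate gives condition number $O(1+(\tau+\nu)/(n\lambda))$, where $\tau$ is the non-private term of the error. This holds for every $\lambda>0$ (Corollary~\ref{cor:opt}).
\end{itemize}

\section{The Problem}

Records $x_1,\dots,x_n\in\R^p$ with $\|x_i\|\le C$ are divided among $N$ clients, and $K=\sum_ix_ix_i^\top$. The numbers $n$ and $C$ are public. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $(z)_+=\max\{z,0\}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

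\para{Federated DP-PCA.}
In each round the server broadcasts a query and learns the sum of the clients' replies. Each client adds a $1/N$ share of the noise variance. As in \citet{kkr}, the clients are honest, the server sees only the sums, and we count real scalars. The goal is a low-rank $\widehat K$, in factored form, for which $\|K-\widehat K\|$ is small. For a target rank $k$, a block size $\ell$ and $T$ power rounds, put
\begin{equation}\label{eq:tau}
\tau=\tau_T:=\Big(\frac1\ell\sum_{i>k}\lambda_i^{2T}\Big)^{1/(2T)},
\qquad q:=\Big(\frac p\ell\Big)^{1/(2T)} .
\end{equation}
We always have $\tau\le q\lambda_{k+1}$, and $\tau$ is much smaller than this when the spectrum decays.

\section{Preliminaries of Differential Privacy}

Two datasets are neighbors if they differ by the addition or removal of one record. A mechanism is $\mu$-Gaussian DP ($\mu$-GDP) if its outputs on neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Our guarantees cover the server's whole view.

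\begin{lem}[\citealp{drs}]\label{lem:gdp}
An adaptive composition of Gaussian mechanisms with $L_2$-sensitivities $\Delta_t$ and noise standard deviations $\sigma_t$ is $(\sum_t\Delta_t^2/\sigma_t^2)^{1/2}$-GDP. Post-processing preserves GDP. On datasets joined by $m$ neighboring steps, a $\mu$-GDP mechanism is $m\mu$-GDP, so the two output laws have Kullback--Leibler divergence at most $m^2\mu^2/2$.
\end{lem}

For $\varepsilon\le2\log(1/\delta)$, the choice $\mu=\varepsilon/\sqrt{4\log(1/\delta)}$ gives $(\varepsilon,\delta)$-DP \citep[Appendix~A]{kkr}.

\section{Round-Efficient DP-PCA}

\subsection{Basis Computation with the Centered Power Method}

The usual power method normalizes an iterate $Y\in\R^{p\times\ell}$ by $(Y^\top Y)^{-1/2}$. In early rounds, most of $Y^\top Y$ can come from the many small eigenvalues and from the noise. A single record sees very little of this part, so the normalized query is far smaller than privacy requires. We estimate this part and subtract it before normalizing. The resulting query $Q$ may have a large spectral norm, and yet $\|Q^\top x_i\|\le C$ for all records with high probability.

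The method has a public level $\rho>0$, which is the order of the error it aims at. Let $L\ge4$ be the absolute constant fixed in Appendix~\ref{app:aux}, let $\operatorname{clip}_C(y)=y\min\{1,C/\|y\|\}$, and put
\[
\sigma_t=2^{T-t+1}C^2/\mu,\qquad \eta_t=\sigma_t\sqrt\ell/\rho,\qquad r_t=q^{(T/2-t)_+}.
\]
The server draws $Y_0\in\R^{p\times\ell}$ with i.i.d.\ $\mathcal N(0,1/\ell)$ entries and sets $S_0=4I_\ell$ and $m_0=p/\ell$. Round $t=1,\dots,T$ has three steps.
\begin{enumerate}
\item The server broadcasts $Q_t=Y_{t-1}S_{t-1}^{-1/2}$.
\item By secure aggregation it obtains
\[
\widetilde Y_t=\sum_{i}x_i\operatorname{clip}_C(Q_t^\top x_i)^\top+\sigma_tZ_t,
\]
where $Z_t$ has i.i.d.\ $\mathcal N(0,1)$ entries. It sets $Y_t=\rho^{-1}\widetilde Y_tS_{t-1}^{1/2}$.
\item If $t<T$, it computes
\begin{equation}\label{eq:S}
\begin{aligned}
\Gamma_t&=Y_t^\top Y_t-\sum_{s=1}^tm_{t-s}\,\eta_s^2\,S_{s-1},\qquad m_t=\lambda_{\min}(\Gamma_t),\\
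S_t&=16\big(\Gamma_t-m_tI+L^2r_t^2I\big).
\end{aligned}
\end{equation}
\end{enumerate}
The output is an orthonormal basis $V$ of the range of $Y_T$. Each $S_t$ is positive definite by construction. The scalar $m_j$ estimates $\ell^{-1}\sum_{\lambda_i<\rho}(\lambda_i/\rho)^{2j}$. The sum in \eqref{eq:S} therefore removes the contribution of the noise of round $s$ after $t-s$ further multiplications.

\subsection{Private Covariance Matrix Estimation}

\para{Projection round.}
This stage is that of \citet{kkr}. The server broadcasts $V$ and obtains $V^\top KV+Z$, where $Z$ is symmetric with i.i.d.\ $\mathcal N(0,4C^4/\mu^2)$ entries on and above the diagonal. It returns
\[
\widehat K=V\,[V^\top KV+Z]_+\,V^\top,
\]
where $[\,\cdot\,]_+$ replaces negative eigenvalues by zero. We call the two stages together the \emph{fixed-level algorithm}.

\para{Frozen noise.}
Each client can draw its share of a symmetric $p\times p$ Gaussian matrix $W$ once and reuse it in every round. The server then obtains exact products with $K+W$, and its view is a post-processing of one Analyze Gauss release. The shares are never transmitted, but applying one costs a client $O(p^2)$ operations per column.

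\para{Removing the level.}
The \emph{level-free algorithm} runs the following independently and in parallel, during the same $T$ rounds:
\begin{enumerate}
\item for $j=0,\dots,J:=\lceil\log_2q\rceil$, the centered power method with level $\rho_j=500L\,2^j\nu$ and with $\mu$ replaced by $2^{-j}\mu$;
\item the iteration $Y_t=(K+W)Y_{t-1}$ from a Gaussian $Y_0\in\R^{p\times\ell}$, with frozen noise of entrywise standard deviation $2C^2/\mu$.
\end{enumerate}
It then performs one projection round, with $V$ an orthonormal basis of the span of all the final iterates.

\subsection{Error Bound for Covariance Estimation}

The following is our main result. It is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\beta\in(0,1)$, and let $k,\ell,T\ge1$ be integers with
\[
\ell\ge32k+c\log(np/\beta)\qquad\text{and}\qquad 16^T\ell\le p .
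\]
Both algorithms are $\mu$-GDP and use $T$ power rounds and one projection round. For every dataset, the following hold.
\begin{enumerate}
\item[(i)] In the fixed-level algorithm, a client sends and receives at most $p\ell$ scalars per round. If $\rho\ge\max\{6\tau,500L\nu\}$, then with probability at least $1-\beta$,
\[
\|K-\widehat K\|\le13L\rho .
\]
\item[(ii)] In the level-free algorithm, a client sends and receives $O(p\ell\log q)$ scalars per round and $O(p\ell\log(p/\ell))$ in total. With probability at least $1-\beta$,
\[
\|K-\widehat K\|=O\bigg(\Big(\frac1\ell\sum_{i>k}\lambda_i^{2T}\Big)^{1/(2T)}+\frac{C^2\sqrt p}{\mu}\bigg).
\]
\end{enumerate}
In both cases the best rank-$k$ approximation of $\widehat K$ has error at most $\lambda_{k+1}+2\|K-\widehat K\|$.
\end{thm}

\begin{remark}[Range of the parameters]
The condition $16^T\ell\le p$ loses nothing. If $p<16\ell$, Analyze Gauss already has messages of size $O(p\ell)$. Otherwise let $T_0=\lfloor\log_{16}(p/\ell)\rfloor$. At $T=T_0$ we have $q<16$, so the error is $O(\lambda_{k+1}+\nu)$. For $T>T_0$, H\"older's inequality gives $\tau_{T_0}\le16\tau_T$, so stopping after $T_0$ rounds gives the bound in (ii).
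\end{remark}

For example, let $\lambda_i=\lambda_1i^{-a}$ for a fixed $a>0$. Then \eqref{eq:kkr} needs about $k\log p$ rounds and multiplies $\nu$ by at least about $k^{a+2}$. Theorem~\ref{thm:main} gives error $O_a(\lambda_{k+1}+\nu)$ as soon as $T>1/(2a)$.

Theorem~\ref{thm:main} oversamples and has large constants. When logarithmically many rounds are allowed, as in \eqref{eq:kkr}, both drawbacks can be avoided. The next statement is a short consequence of frozen noise and the block Krylov theorem of \citet{mm}.

\begin{prop}\label{prop:krylov}
Let $\gamma\in(0,1)$ and $k<p$. There is a $\mu$-GDP protocol with $O(\gamma^{-1/2}\log p)$ rounds of $pk$ scalars that returns $\widehat K\succeq0$ of rank at most $k$ such that, with probability at least $0.98$,
\[
\|K-\widehat K\|\le(1+\gamma)(\lambda_{k+1}+14\nu).
\]
\end{prop}

Frozen noise alone does not give Theorem~\ref{thm:main}. The matrix $W$ has $\Omega(p)$ singular values of order $\nu$, and they contribute about $q\nu$ to the tail \eqref{eq:tau} of $K+W$.

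\section{Lower Bounds}\label{sec:lower}

We consider two classes of $T$-round protocols. In both, the server may be randomized and adaptive, and it finally outputs $V$ with at most $p/16$ orthonormal columns.
\begin{itemize}
\item In a \emph{linear protocol of bandwidth $b$}, the server chooses $b$ linear functionals of $K$ in each round and learns their exact values.
\item In an \emph{orthonormal-query protocol}, it chooses $Q_t\in\R^{p\times\ell}$ with orthonormal columns and learns $KQ_t+\sigma_tZ_t$. Here $Z_t$ is a fresh standard Gaussian matrix and the $\sigma_t\ge C^2/\mu$ are fixed.
\end{itemize}
The basis stage of \citet{kkr} is an orthonormal-query protocol. The centered power method without clipping is a linear protocol of bandwidth $p\ell$, since the server can simulate the noise. For every matrix $M$ we have $\|K-VMV^\top\|\ge\|(I-VV^\top)K\|$, so the bounds below survive even an exact projection round.

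\begin{thm}\label{thm:lower}
There are absolute constants $c'>0$ and $p_0$ such that the following hold for $p\ge p_0$ and $T\ge1$. Each displayed inequality holds with probability at least $2/3$.
\begin{enumerate}
\item[(i)] For every $\mu$-GDP estimator, there is a dataset of $n$ records with $\lambda_2=0$ on which
\[
\|K-\widehat K\|\ge\tfrac14C^2\min\{n,\lfloor c'\sqrt p/\mu\rfloor\}.
\]
\item[(ii)] For every linear protocol of bandwidth $b\in[p,p^2]$, there is a dataset with $\lambda_2>0$ on which
\[
\|(I-VV^\top)K\|\ge c'\,(p^2/b)^{1/(2T)}\lambda_2 .
\]
\item[(iii)] Suppose $q\ge1/c'$ and $nC^2\ge q\nu$. For every orthonormal-query protocol, there is a dataset of $n$ records with $\lambda_2=0$ on which
\[
\|(I-VV^\top)K\|\ge c'q\nu .
\]
\end{enumerate}
\end{thm}

Part (i) is a standard packing bound in the style of \citet{bs}, included for completeness. For $b=p\ell$, the right side of (ii) is $c'q\lambda_2\ge c'\tau$. Thus neither term in Theorem~\ref{thm:main}(i) can be improved by more than a constant factor in the worst case. Part (ii) also shows that a constant-factor spectral approximation needs $\Omega(\log(p^2/b))$ rounds at constant failure probability. On the data of part (iii) we have $\tau=0$, so our error is $O(\nu)$. The improvement there is of order $q$, which is $(p/\ell)^{1/4}$ for $T=2$.

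\section{Convergence Analysis}\label{sec:opt}

\para{Setting.}
Consider the ridge loss $\mathcal L(\theta)=\frac1{2n}\sum_i(\theta^\top x_i-y_i)^2+\frac\lambda2\|\theta\|^2$, with minimizer $\theta_*$, and the iteration
\[
\theta_{j+1}=\theta_j-P^{-1}\big(\nabla\mathcal L(\theta_j)+\mathcal E_j\big),\qquad \mathcal E_j\sim\mathcal N(0,\sigma_g^2I).
\]
We adopt the assumption of \citet{kkr} that the gradient has sensitivity $\Delta_g$ and that clipping does not bias it. Then $T_g$ steps with $\sigma_g^2=T_g\Delta_g^2/\mu_g^2$ are $\mu_g$-GDP, and the whole procedure is $(\mu^2+\mu_g^2)^{1/2}$-GDP. Put $R_0=\mathcal L(\theta_0)-\mathcal L(\theta_*)$ and $R_*=p\Delta_g^2/(\lambda\mu_g^2)$, and assume $R_0>R_*$.

\begin{cor}\label{cor:opt}
Let $\lambda>0$, and condition on an estimate $\widehat K$ that satisfies the bound of Theorem~\ref{thm:main}(i). Put
\[
P=\frac{\widehat K+13L\rho I}{n}+\lambda I,\qquad \kappa=1+\frac{26L\rho}{n\lambda}.
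\]
After $T_g=\lceil\frac\kappa2\log(R_0/R_*)\rceil$ steps,
\[
\E\,\mathcal L(\theta_{T_g})-\mathcal L(\theta_*)\le R_*\Big(2+\frac12\log\frac{R_0}{R_*}\Big).
\]
\end{cor}

The smallest admissible level gives $\kappa=O(1+(\tau+\nu)/(n\lambda))$. The corresponding result of \citet[Lemma~9 and Corollary~11]{kkr} applies only when the preconditioner has relative error below one. Their bounds ensure this only when $n\lambda$ exceeds the $O(\cdot)$ term of \eqref{eq:kkr}, and only after the number of rounds stated there. Corollary~\ref{cor:opt} has neither restriction.

\section{Conclusions}

With a centered normalizer, privacy adds only the unavoidable $O(C^2\sqrt p/\mu)$ to the error bound of the federated power method, however few rounds are used. The results are theoretical, and the constants have not been optimized. Three questions remain open: whether the factor $\log q$ in the communication of the level-free algorithm is needed, whether the logarithmic term in the block size can be removed, and whether Theorem~\ref{thm:lower}(ii) extends to sums of arbitrary nonlinear functions of the records.

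\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first analyze the iteration without clipping, in units where $\rho=1$.

\begin{prop}\label{prop:core}
Suppose $q\ge4$ and $0\le\xi\le1/(250L)$, and let $\eta_t=\xi\,2^{T-t}q^{-T}$. Let $A\in\R^{p\times p}$ be symmetric, with eigenvalues $a_i$ such that
\begin{equation}\label{eq:dim}
\sum_i\min\{1,a_i^{2T}\}\le\ell/16 .
\end{equation}
Let $z_1,\dots,z_n\in\R^p$ be fixed vectors of norm at most one. Let $G_0,\dots,G_T\in\R^{p\times\ell}$ have independent $\mathcal N(0,1/\ell)$ entries, and define
\[
Y_0=G_0,\qquad Y_t=AY_{t-1}+\eta_tG_tS_{t-1}^{1/2},
\]
with $S_0=4I$, $m_0=p/\ell$, and $S_t$ given by \eqref{eq:S}. Then, with probability at least $1-33nT^3e^{-\ell/32}$,
\begin{enumerate}
\item[(a)] $\|S_t^{-1/2}Y_t^\top z_i\|\le1$ for all $i$ and all $0\le t<T$;
\item[(b)] $\|(I-\Pi)A\|\le6L$, where $\Pi$ is the orthogonal projector onto the range of $Y_T$.
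\end{enumerate}
\end{prop}

\subsection{Auxiliary Results}\label{app:aux}

We use three standard tail bounds, each valid for all $u\ge0$. The first two follow from \citet[Section~II]{ds}. The third is Bernstein's inequality \citep[Theorem~2.8.2]{v}.
\begin{enumerate}
\item[(F1)] For $h\le\ell$, the singular values of a standard Gaussian $h\times\ell$ matrix lie within $\sqrt h+u$ of $\sqrt\ell$, except with probability $2e^{-u^2/2}$.
\item[(F2)] A symmetric $m\times m$ matrix with i.i.d.\ $\mathcal N(0,1)$ entries on and above the diagonal has norm at most $2\sqrt m+u$, except with probability $2e^{-u^2/4}$.
\item[(F3)] Let $g,g'$ be independent standard Gaussians, and let $\chi_i$ be i.i.d.\ copies of $g^2-1$ or of $gg'$. Then $|\sum_id_i\chi_i|=O(\sqrt u\|d\|_2+u\|d\|_\infty)$, except with probability $2e^{-u}$.
\end{enumerate}

By rotation invariance we may assume $A=\operatorname{diag}(A_1,A_2)$ is diagonal, where $A_1$ holds the $h$ eigenvalues with $|a_i|\ge1$. If $h=0$, the corresponding blocks below are empty. By \eqref{eq:dim},
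\[
h\le\ell/16,\qquad\|A_1^{-1}\|\le1,\qquad\|A_2\|\le1,\qquad\tr A_2^{2T}\le\ell .
\]
Split the rows accordingly:
\[
G_s=\begin{pmatrix}G_s'\\G_s''\end{pmatrix},\qquad
Y_t=\begin{pmatrix}H_t\\B_t\end{pmatrix},\qquad
z_i=\begin{pmatrix}z_i'\\z_i''\end{pmatrix}.
\]
Put $\omega_j=\ell^{-1}\tr A_2^{2j}$ and $f_j=q^{(T-j)_+}$. The sequences $f_j$ and $r_j$ are nonincreasing and at least one, and
\begin{equation}\label{eq:f}
\omega_j\le f_j^2,\qquad f_{j+j'}\le r_jr_{j'} .
\end{equation}
For $j\le T$, the first inequality is H\"older's bound $\tr A_2^{2j}\le p^{1-j/T}\ell^{j/T}$. For $j>T$ it follows from $\|A_2\|\le1$. The second is the subadditivity of $(\cdot)_+$.

\begin{lem}\label{lem:event}
There is an absolute constant $c_0\ge1$ such that, with probability at least $1-33nT^3e^{-\ell/32}$, the following hold for all $0\le s,s'\le T$.
\begin{enumerate}
\item[(E1)] The $h$ singular values of $G_s'$ lie in $[1/2,2]$.
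\item[(E2)] $\big\|(G_s'')^\top A_2^jG_{s'}''-\mathbf 1_{s=s'}\,\ell^{-1}\tr(A_2^j)I\big\|\le c_0f_j$ for $0\le j\le2T$.
\item[(E3)] $\|G_0^\top z_i\|\le2$ and $\|(G_s'')^\top A_2^jz_i''\|\le2$ for all $i$ and $0\le j\le T$.
\end{enumerate}
\end{lem}

\begin{proof}
For (E1), apply (F1) with $u=\sqrt\ell/4$. Each instance fails with probability at most $2e^{-\ell/32}$.

For (E2), let $E$ be the matrix inside the norm, and take a $1/4$-net of the unit sphere of $\R^\ell$ with at most $9^\ell$ points. Then $\|E\|\le2\max|v^\top Ew|$ over pairs of net points. If $s=s'$, then $E$ is symmetric and pairs with $v=w$ suffice. In both cases $\ell\,v^\top Ew$ has the form in (F3), with $d$ the diagonal of $A_2^j$. By \eqref{eq:f}, $\|d\|_2\le\sqrt\ell f_j$, and $\|d\|_\infty\le1\le f_j$. Taking $u=6\ell$ gives $\|E\|=O(f_j)$, except with probability $2\cdot81^\ell e^{-6\ell}\le2e^{-\ell}$.

Each vector in (E3) has law $\mathcal N(0,\alpha^2I_\ell/\ell)$ for some $\alpha\le1$. Its norm exceeds $2$ with probability at most $e^{-\ell/2}$. A union bound finishes the proof.
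\end{proof}

We fix $L:=4\sqrt{c_0}$. By (E2) and \eqref{eq:f}, $\|A_2^jG_s''\|^2\le f_j^2+c_0f_{2j}\le2c_0f_j^2$. Hence
\begin{equation}\label{eq:AG}
\|A_2^jG_s''\|\le Lf_j\qquad(0\le j,s\le T).
\end{equation}
The rest of the proof of Proposition~\ref{prop:core} is deterministic on the event of Lemma~\ref{lem:event}. The dependence of $S_t$ on earlier noise therefore causes no difficulty.

\begin{lem}\label{lem:sums}
The noise levels satisfy
\begin{enumerate}
\item[(i)] $\sum_{s=1}^T\eta_s\le\sum_{s=1}^T\eta_sr_{s-1}\le\xi$;
\item[(ii)] $\sum_{s=1}^t\eta_s\,r_{s-1}r_{t-s}/r_t\le4\xi$ for $1\le t<T$;
\item[(iii)] $\eta_1q\le\xi$ and $\sum_{s=2}^T\eta_sr_{s-1}q^s\le4\xi$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $1\le r_{s-1}\le q^{T/2}$, both sums are at most $\xi2^Tq^{-T/2}\le\xi$.

(ii) Here $T\ge2$, so $q^{1-T/2}\le4\cdot2^{-T}$. The exponent of $q$ in $r_{s-1}r_{t-s}/r_t$ is
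\[
(T/2-s+1)_++(T/2-t+s)_+-(T/2-t)_+ .
\]
If the first two terms are both positive, this is at most $(T-t+1)-(T/2-t)=T/2+1$. Otherwise it is at most $T/2$. So the $s$th summand is at most $\xi2^{T-s}q^{1-T/2}\le4\xi2^{-s}$.

(iii) We have $\eta_1q=\xi(2/q)^{T-1}\le\xi$. For $2\le s\le T$,
\[
\eta_sr_{s-1}q^s=\xi\,2^{T-s}q^{\max\{s-T,\,1-T/2\}}\le\xi\big(2^{s-T}+4\cdot2^{-s}\big),
\]
and these terms sum to at most $4\xi$.
\end{proof}

\subsection{The Centered Normalizer}

Put $M_0=I$ and $M_s=\eta_sS_{s-1}^{1/2}$ for $s\ge1$. The recursion gives
\begin{equation}\label{eq:HB}
H_{s-1}=A_1^{-1}(H_s-G_s'M_s),\qquad B_t=\sum_{s=0}^tA_2^{t-s}G_s''M_s .
\end{equation}
For $w\in\R^\ell$ define the norm
\[
|w|_t:=\|H_tw\|+Lr_t\|w\| .
\]
The server does not know $H_t$. The next lemma shows that $S_t$ is nevertheless controlled by this norm, and that it dominates the projection of every record.

\begin{lem}\label{lem:normalizer}
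On the event of Lemma~\ref{lem:event}, for all $0\le t<T$, all $w\in\R^\ell$ and all $i$,
\begin{equation}\label{eq:ind}
|m_t-\omega_t|\le L^2r_t^2,\qquad |z_i^\top Y_tw|\le\|S_t^{1/2}w\|\le5|w|_t .
\end{equation}
\end{lem}

\begin{proof}
We use induction on $t$. For $t=0$ we have $m_0-\omega_0=h/\ell$ and $\|S_0^{1/2}w\|=2\|w\|$, so (E3) gives the claim. Let $1\le t<T$, and assume \eqref{eq:ind} for all smaller indices. Then
\begin{equation}\label{eq:M}
\|M_sw\|\le5\eta_s|w|_{s-1}\qquad(1\le s\le t).
\end{equation}

\emph{Step 1: the accumulated noise.} Fix $j<t$, and let $g_s=\|H_sw\|+Lr_j\|w\|$ for $j\le s\le t$. Then $|w|_s\le g_s$. By \eqref{eq:HB}, (E1) and \eqref{eq:M},
\[
g_{s-1}\le g_s+10\eta_sg_{s-1}\qquad(j<s\le t).
\]
Lemma~\ref{lem:sums}(i) gives $\prod_s(1-10\eta_s)\ge1-10\xi\ge1/2$. Therefore
\[
|w|_j=g_j\le2g_t\le2(r_j/r_t)|w|_t .
\]
Combining this with \eqref{eq:M} and Lemma~\ref{lem:sums}(ii) gives
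\begin{equation}\label{eq:D}
D:=\sum_{s=1}^tr_{t-s}\|M_sw\|\le40\,\xi\,|w|_t .
\end{equation}

\emph{Step 2: the Gram matrix.} Expand $\|B_tw\|^2$ using \eqref{eq:HB}, and apply (E2) to the term with indices $s,s'$. Since $f_{2t-s-s'}\le r_{t-s}r_{t-s'}$ by \eqref{eq:f},
\[
\Big|\,\|B_tw\|^2-\sum_{s=0}^t\omega_{t-s}\|M_sw\|^2\Big|\le c_0\big(r_t\|w\|+D\big)^2 .
\]
By \eqref{eq:S},
\[
w^\top\Gamma_tw=\|H_tw\|^2+\|B_tw\|^2-\sum_{s=1}^tm_{t-s}\|M_sw\|^2 .
\]
By the induction hypothesis, replacing each $m_{t-s}$ by $\omega_{t-s}$ changes this by at most $L^2D^2$. Let $F(w)=\|H_tw\|^2+L^2r_t^2\|w\|^2$, so that $F(w)\le|w|_t^2\le2F(w)$. Using $c_0=L^2/16$, \eqref{eq:D} and $L\xi\le1/250$, we get
\begin{equation}\label{eq:Gamma}
\begin{aligned}
\big|w^\top\Gamma_tw-\|H_tw\|^2-\omega_t\|w\|^2\big|
&\le\tfrac18L^2r_t^2\|w\|^2+2L^2D^2\\
&\le\big(\tfrac18+6400L^2\xi^2\big)F(w)\le\tfrac14F(w).
\end{aligned}
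\end{equation}

\emph{Step 3: centering.} For every unit vector $w$, \eqref{eq:Gamma} gives $w^\top\Gamma_tw\ge\omega_t-L^2r_t^2/4$. Since $h<\ell$, there is a unit vector in the kernel of $H_t$, and for it $w^\top\Gamma_tw\le\omega_t+L^2r_t^2/4$. Hence
\[
|m_t-\omega_t|\le L^2r_t^2/4 .
\]
Together with \eqref{eq:Gamma} and \eqref{eq:S}, this gives $|\frac1{16}w^\top S_tw-F(w)|\le\frac12F(w)$ for all $w$. So $8F(w)\le w^\top S_tw\le24F(w)$, and
\[
2|w|_t\le\|S_t^{1/2}w\|\le5|w|_t .
\]

\emph{Step 4: the records.} By \eqref{eq:HB}, (E3) and \eqref{eq:D},
\[
|z_i^\top Y_tw|\le\|H_tw\|+2\|w\|+2D\le(1+80\xi)|w|_t\le2|w|_t\le\|S_t^{1/2}w\| .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

\begin{proof}
Work on the event of Lemma~\ref{lem:event}. Part (a) follows from \eqref{eq:ind} by substituting $w=S_t^{-1/2}v$.

For (b), let $w$ lie in the row space of $H_0=G_0'$, which has dimension $h$ by (E1). Put
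\[
y=A_1^{-1}H_Tw,\qquad a_*=\max_{0\le t<T}\|H_tw\| .
\]
By (E1), $\|w\|\le2\|H_0w\|\le2a_*$. Thus $|w|_t\le3Lr_ta_*$ for $t<T$, and \eqref{eq:ind} gives
\begin{equation}\label{eq:Ma}
\|M_sw\|\le15L\,\eta_sr_{s-1}\,a_*\qquad(1\le s\le T).
\end{equation}
By \eqref{eq:HB}, $\|H_{T-1}w\|\le\|y\|+2\|M_Tw\|$, and $\|H_{s-1}w\|\le\|H_sw\|+2\|M_sw\|$ for $s<T$. Summing and applying Lemma~\ref{lem:sums}(i) gives $a_*\le\|y\|+30L\xi a_*$. Consequently
\[
a_*\le2\|y\|,\qquad\|w\|\le4\|y\| .
\]
The linear map $w\mapsto y$ is therefore injective, and so it maps the row space onto $\R^h$.

Next we bound the tail. We use \eqref{eq:AG} with $f_{T-s}=q^s$, the identity $M_1=2\eta_1I$, the bound \eqref{eq:Ma} for $s\ge2$, and Lemma~\ref{lem:sums}(iii):
\[
\|B_Tw\|\le L\sum_{s=0}^Tq^s\|M_sw\|\le L\big((1+2\xi)\|w\|+60L\xi a_*\big)\le5L\|y\| .
\]

Now take any vector $(y,y')\in\R^h\times\R^{p-h}$, and let $w$ be the preimage of $y$. Then
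\[
A\begin{pmatrix}y\\y'\end{pmatrix}-Y_Tw=\begin{pmatrix}0\\A_2y'-B_Tw\end{pmatrix}.
\]
The right side has norm at most $\|y'\|+5L\|y\|$. Since $(I-\Pi)Y_T=0$, we conclude that $\|(I-\Pi)A\|\le1+5L\le6L$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Privacy.} Whatever $Q_t$ is, one record contributes a matrix of Frobenius norm at most $C^2$ to $\widetilde Y_t$. In Lemma~\ref{lem:gdp}, one run of the centered method thus contributes $\sum_tC^4/\sigma_t^2\le\mu^2/3$ to the squared GDP parameter. The projection round has sensitivity $C^2$ and contributes $\mu^2/4$. So the fixed-level algorithm is $\mu$-GDP. In the level-free algorithm, the centered runs contribute at most $\sum_j4^{-j}\mu^2/3\le4\mu^2/9$. The frozen-noise run is a post-processing of $K+W$ and contributes $\mu^2/4$. With the projection round, the total is at most $17\mu^2/18$.

\emph{Communication.} Each run exchanges $p\times\ell$ matrices. If $V$ has $m\le p$ columns, the projection round costs $pm$ scalars down and at most $m^2\le pm$ up. In the level-free algorithm there are $J+2=O(\log q)$ runs, $m\le(J+2)\ell$, and $T\log q=\frac12\log(p/\ell)$.

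\emph{The projection round.} Write $\Pi_V=VV^\top$. By (F2) with $u=2\sqrt p$, we have $\|Z\|\le8\nu$, except with probability $2e^{-p}$. Since $V^\top KV\succeq0$, taking the positive part changes $V^\top KV+Z$ by at most $\|Z\|$. Also $K-\Pi_VK\Pi_V=(I-\Pi_V)K+\Pi_VK(I-\Pi_V)$. Hence
\begin{equation}\label{eq:proj}
\|K-\widehat K\|\le2\|(I-\Pi_V)K\|+16\nu .
\end{equation}
Since $T,\ell\le p$, we can choose $c$ so that $33nT^3e^{-\ell/32}+4e^{-p}\le\beta$. This covers all the exceptional events used below.

\emph{Part (i).} The condition $16^T\ell\le p$ says that $q\ge4$. Take
\[
A=K/\rho,\qquad z_i=x_i/C,\qquad G_0=Y_0,\qquad G_t=Z_t/\sqrt\ell,\qquad \xi=2\nu/\rho\le1/(250L).
\]
Since $\sqrt{\ell/p}=q^{-T}$, the algorithm's $\eta_t$ equals $\xi2^{T-t}q^{-T}$. Condition \eqref{eq:dim} holds because
\begin{equation}\label{eq:check}
\sum_i\min\{1,(\lambda_i/\rho)^{2T}\}\le k+\ell(\tau/\rho)^{2T}\le\frac\ell{32}+\frac\ell{36}\le\frac\ell{16}.
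\end{equation}
On the event of Proposition~\ref{prop:core}, part (a) and induction on $t$ show that no record is clipped and that the algorithm computes the iterates of that proposition. Part (b) gives $\|(I-\Pi_V)K\|\le6L\rho$. By \eqref{eq:proj}, the error is at most $12L\rho+16\nu\le13L\rho$.

\emph{Part (ii).} Enlarging the range of $V$ cannot increase $\|(I-\Pi_V)K\|$. So it suffices to find one good run, whose choice may depend on the dataset.

Suppose first that $6\tau\le\rho_J$, and take the least $j$ with $\rho_j\ge6\tau$. Then $\rho_j\le\max\{500L\nu,12\tau\}$. This run has $\xi=2\cdot2^j\nu/\rho_j=1/(250L)$. The argument of part (i) gives $\|(I-\Pi_V)K\|\le6L\rho_j=O(\tau+\nu)$.

Suppose instead that $6\tau>\rho_J\ge500Lq\nu$, so that $q\nu\le\tau$. By (F2), $\|W\|\le8\nu$ except with probability $2e^{-p}$. Condition on such a $W$. The singular values $s_i$ of $K+W$ satisfy $s_i\le\lambda_i+8\nu$, so Minkowski's inequality gives
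\[
\Big(\frac1\ell\sum_{i>k}s_i^{2T}\Big)^{1/(2T)}\le\tau+8q\nu\le9\tau .
\]
As in \eqref{eq:check}, the matrix $A=(K+W)/(54\tau)$ satisfies \eqref{eq:dim}. The final iterate of the frozen-noise run has the same range as $A^TY_0$. Proposition~\ref{prop:core}(b) with $\xi=0$ gives $\|(I-\Pi_V)K\|\le324L\tau+8\nu$. In both cases \eqref{eq:proj} proves the claim.

\emph{Truncation.} Truncating $\widehat K\succeq0$ to rank $k$ changes it by $\lambda_{k+1}(\widehat K)$. By Weyl's inequality this is at most $\lambda_{k+1}+\|K-\widehat K\|$.
\end{proof}

\section{Proof of Proposition~\ref{prop:krylov}}

We use \citet[Theorem~1]{mm}, stated for a symmetric matrix $A$. Let $G\in\R^{p\times k}$ be standard Gaussian, and let $Q$ be an orthonormal basis of the span of $AG,A^3G,\dots,A^{2m+1}G$, for a suitable $m=O(\gamma^{-1/2}\log p)$. Let $U$ be $Q$ times the top $k$ eigenvectors of $Q^\top A^2Q$. Then, with probability at least $0.99$, $\|(I-UU^\top)A\|$ is at most $1+\gamma$ times the $(k+1)$st singular value of $A$.

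\begin{proof}
Use frozen noise $W$ with entrywise standard deviation $C^2/\mu$, and let $A=K+W+7\nu I$. The server obtains $A^jG$ for $j\le2m+2$ in $2m+2$ rounds. This is a post-processing of $K+W$, so it is $\mu$-GDP. These products determine $Q$ and $AQ$, and hence $AU$. The server returns $\widehat K=(AUU^\top A)^{1/2}$, which it computes from the thin singular value decomposition of $AU$.

By (F2) with $u=5\sqrt p$, we have $\|W\|\le7\nu$ except with probability $0.01$. Then $K\preceq A\preceq K+14\nu I$. Put $d=(1+\gamma)(\lambda_{k+1}+14\nu)$. On the event of the cited theorem,
\[
0\preceq A^2-\widehat K^2=A(I-UU^\top)A\preceq d^2I .
\]
So $\widehat K^2\preceq A^2\preceq(\widehat K+dI)^2$. The square root is operator monotone, and therefore $\widehat K\preceq A\preceq\widehat K+dI$. It follows that $-14\nu I\preceq K-\widehat K\preceq dI$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

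\subsection{Auxiliary Lemma}

The following change of measure is standard in adaptive data analysis; see \citet{rz}.

\begin{lem}\label{lem:info}
There is an absolute constant $c_1\ge1$ with the following property. Let $u$ be uniform on the unit sphere of $\R^p$, and let $\mathcal T$ have conditional law $\mathbb P_u$ given $u$. Let $\mathbb P_0$ be a fixed law, and put $D=\E_u\mathrm{KL}(\mathbb P_u\|\mathbb P_0)$. For each value of $\mathcal T$, let $g_{\mathcal T}$ be a $2$-Lipschitz function on the sphere whose square has spherical average at most $\zeta$. Then
\[
\E\,g_{\mathcal T}(u)^2\le2\zeta+c_1(D+1)/p .
\]
\end{lem}

\begin{proof}
Let $\bar g_{\mathcal T}$ be the spherical average of $g_{\mathcal T}$, so that $\bar g_{\mathcal T}^2\le\zeta$. By concentration on the sphere \citep[Theorem~5.1.4]{v}, there is an absolute $c_2>0$ such that $\exp(c_2p(g_{\mathcal T}-\bar g_{\mathcal T})^2)$ has spherical average at most $2$. The divergence of the law of $(u,\mathcal T)$ from the product of the uniform law and $\mathbb P_0$ is $D$. The Donsker--Varadhan inequality thus gives $c_2p\,\E(g_{\mathcal T}(u)-\bar g_{\mathcal T})^2\le D+\log2$. Now use $g^2\le2\bar g^2+2(g-\bar g)^2$.
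\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
In each part we draw a random instance, with $u$ uniform on the sphere. A fixed instance then exists by averaging.

(i) Let $m=\min\{n,\lfloor c'\sqrt p/\mu\rfloor\}$. We may assume that $m\ge1$ and that $\widehat K$ is symmetric. Take $m$ records equal to $Cu$ and $n-m$ equal to zero, so that $K=mC^2uu^\top$. This dataset is $2m$ neighboring steps from the all-zero dataset. With $\mathbb P_0$ the output law on the latter, Lemma~\ref{lem:gdp} gives $D\le2m^2\mu^2$.

Let $v$ be a top unit eigenvector of $\widehat K$. Lemma~\ref{lem:info} gives
\[
\E(v^\top u)^2\le(2+c_1)/p+2c_1c'^2\le1/8
\]
for large $p_0$ and small $c'$. If $\|K-\widehat K\|<mC^2/4$, then $v^\top Kv\ge u^\top Ku-mC^2/2$, and so $(v^\top u)^2\ge1/2$. By Markov's inequality this has probability at most $1/4$.

(ii) Let $G$ be an independent standard Gaussian $p\times p$ matrix, and put
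\[
W=\frac{G+G^\top}{2\sqrt p},\qquad \alpha=\frac{(p^2/b)^{1/(2T)}}{9c_1},\qquad K=\alpha uu^\top+4I+W .
\]
By (F1), $\|W\|\le3$ except with probability $2e^{-p/2}$. In that case $K\succeq\alpha uu^\top+I$ and $1\le\lambda_2\le7$. After scaling by the fixed factor $C^2/(\alpha+7)$, such a $K$ is the covariance of $p$ records of norm at most $C$. The claim is invariant under scaling, so it suffices to show that $\|(I-VV^\top)K\|\ge\alpha/4$. For $\alpha<1$ this follows from $K\succeq I$. Assume $\alpha\ge1$.

Represent the functionals by symmetric matrices, with the Frobenius inner product. By Gram--Schmidt we may assume that they are orthonormal across all rounds, with at most $b$ in each round. Let $\Pi_t$ be the projection onto the span of those of round $t$. Let $D_t$ be the quantity $D$ of Lemma~\ref{lem:info} for the server's randomness and the first $t$ answers, where $\mathbb P_0$ is their law when the spike $\alpha uu^\top$ is absent. Then $D_0=0$.

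The matrix $W$ is an isotropic Gaussian with variance $1/p$ in the space of symmetric matrices. Given $u$ and the past, the answer of round $t$ is therefore Gaussian with covariance $I/p$, and the spike shifts its mean by $\alpha\Pi_t(uu^\top)$. The chain rule gives
\begin{equation}\label{eq:chain}
D_t=D_{t-1}+\tfrac12\alpha^2p\;\E\|\Pi_t(uu^\top)\|_F^2 .
\end{equation}
The function $v\mapsto\|\Pi_t(vv^\top)\|_F$ is $2$-Lipschitz on the sphere and is determined before round $t$. If $F_j$ are the matrices of round $t$, the spherical average of its square is
\[
\sum_j\frac{(\tr F_j)^2+2}{p(p+2)}\le\frac{p+2b}{p^2}\le\frac{3b}{p^2},
\]
since $\sum_j(\tr F_j)^2\le\|I\|_F^2=p$. Lemma~\ref{lem:info} and \eqref{eq:chain} now give
\[
D_t\le D_{t-1}+3\alpha^2b/p+\tfrac12c_1\alpha^2(D_{t-1}+1).
\]
As $b/p$, $\alpha$ and $c_1$ are at least one, $D_t+b/p\le5c_1\alpha^2(D_{t-1}+b/p)$. Hence
\begin{equation}\label{eq:DT}
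D_T+1\le(5c_1\alpha^2)^T\,\frac bp=\Big(\frac5{81c_1}\Big)^Tp\le\frac p{16c_1}.
\end{equation}
Apply Lemma~\ref{lem:info} once more, to $v\mapsto\|V^\top v\|$ with $\zeta=1/16$. It gives $\E\|V^\top u\|^2\le3/16$. So $\|V^\top u\|^2\le3/4$ with probability at least $3/4$. On this event let $z$ be the unit vector along $(I-VV^\top)u$. If also $\|W\|\le3$, then
\[
\|(I-VV^\top)K\|\ge z^\top Kz\ge\alpha(z^\top u)^2\ge\alpha/4 .
\]
Both events hold with probability at least $3/4-2e^{-p/2}\ge2/3$.

(iii) Let $\alpha=q/(9c_1)$, which is at least one if $c'\le1/(9c_1)$. Take $K=\alpha\nu uu^\top$. This is the covariance of $n$ equal records of norm at most $C$. Define $D_t$ as in (ii), with $\mathbb P_0$ the law for $K=0$. Since $\sigma_t^2\ge\nu^2/p$, the chain rule gives
\[
D_t\le D_{t-1}+\tfrac12\alpha^2p\;\E\|Q_t^\top u\|^2 .
\]
The spherical average of $\|Q_t^\top v\|^2$ is $\ell/p$. So \eqref{eq:DT} holds with $b=p\ell$. As in (ii), $\|(I-VV^\top)K\|\ge\alpha\nu/4$ with probability at least $3/4$.
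\end{proof}

\section{Proof for Section~\ref{sec:opt}}

Write $C_\lambda=K/n+\lambda I$ for the Hessian. We use \citet[Theorem~10]{kkr} with unit step size. It states that if $P\succ0$ is independent of the gradient noise and $aP\preceq C_\lambda\preceq P$ for some $a>0$, then
\[
\E\,\mathcal L(\theta_{T_g})-\mathcal L(\theta_*)\le(1-a)^{2T_g}R_0+\tfrac12\sigma_g^2\tr(P^{-1}).
\]

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Put $d=13L\rho$. Then $K\preceq\widehat K+dI\preceq K+2dI$, so
\[
C_\lambda\preceq P\preceq C_\lambda+(2d/n)I\preceq\kappa C_\lambda .
\]
We may thus take $a=1/\kappa$. Since $\widehat K\succeq0$, we also have $P\succeq(\lambda+d/n)I\succeq\frac12\kappa\lambda I$, and so $\tr(P^{-1})\le2p/(\kappa\lambda)$. The excess loss is therefore at most $e^{-2T_g/\kappa}R_0+R_*T_g/\kappa$. By the choice of $T_g$, the first term is at most $R_*$ and the second is at most $R_*(1+\frac12\log(R_0/R_*))$.
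\end{proof}

\end{document}
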